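# Removing the overfitting bias of Cox regression with a reversed catalytic prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum partial likelihood estimator in the Cox model is inflated when the number of covariates $p$ is large relative to the sample size $n$. The Cox catalytic prior counters this by penalizing a Kullback–Leibler divergence between a simple model and the Cox model, with a weight $\tau$ for which $\tau=p$ is a rule of thumb. We ask whether some weight cancels the inflation. For the catalytic prior, no weight does so at all signal strengths. If the direction of the divergence is reversed, $\tau=p$ does. The reason is an identity: without censoring, the leading bias is $p/n$ times the natural gradient of the mutual information between the covariates and the survival time. We extend the reversed prior to independently censored data. Its credible interval for any linear contrast has asymptotically nominal coverage and efficient length when $p\le n^{3/4-c}$, without sparsity or Gaussian covariates. Under the flat and Jeffreys priors, coverage can tend to zero once $p\gg\sqrt n$. In particular, Firth's correction removes none of the leading bias.

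## 1 Introduction

The coefficients of the proportional hazards model (Cox 1972) are usually estimated by the maximum partial likelihood estimator (MPLE). With many covariates, the MPLE is biased away from zero (Coolen et al. 2017; Zhang et al. 2022). The usual small-sample remedy is Firth's penalty, the logarithm of a Jeffreys prior (Firth 1993; Heinze and Schemper 2001).

Motivated by this inflation, Li and Huang (2023) extended the catalytic priors of Huang et al. (2020) to the Cox model. Their prior is a likelihood of synthetic data with total weight $\tau$, and they suggest $\tau=p$ by analogy with logistic regression. Their consistency theorem assumes $p^2/n\to0$. In that regime, both the inflation and the effect of the prior are smaller than one standard error. The theorem therefore cannot say whether the prior corrects the bias.

We ask whether it does, and for which weight. The catalytic prior penalizes $\mathrm{KL}(\text{simple model}\,\|\,\text{Cox model})$, and its correct weight turns out to depend strongly on the unknown signal. With the two arguments exchanged, the correct weight is always $p$. For uncensored data, the population form of the resulting prior is
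$$
\pi(\beta)\propto\exp\{-p\,\mathrm{MI}_\beta(X;T)\},
$$
where $\mathrm{MI}_\beta$ is the mutual information between the covariates and the survival time.

This paper makes three contributions.

(1) We construct the reversed prior for censored data. It is computed from the covariates and the Nelson–Aalen estimator, and it needs no surrogate baseline hazard or tuned weight.

(2) For $p\le n^{1-c}$, we expand the posterior mode under a class of priors, with an explicit bias of order $p/n$ and a remainder of order $(p/n)^2+\sqrt p/n$. The reversed prior cancels this bias. The Jeffreys prior leaves it unchanged.

(3) For $p\le n^{3/4-c}$, we prove a Bernstein–von Mises theorem for linear contrasts and find the limiting coverage of credible intervals under each prior.

For comparison, the debiased Cox intervals of Xia et al. (2023) require $p=o(\sqrt n)$, as does the Bernstein–von Mises theorem of Katsevich (2023) for generalized linear models. The jackknife theory of Lin et al. (2024) for i.i.d. estimating equations reaches $n^{2/3}$.

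Section 2 recalls the model and the existing priors. Section 3 defines the reversed prior, and Section 4 states the theorems. Section 5 works out the Gaussian case, and Section 6 discusses limitations. Related literature and all proofs are in the appendices.

## 2 Review of existing methods

### 2.1 Proportional hazards model and partial likelihood

We observe i.i.d. triplets $O_i=(X_i,Y_i,\delta_i)$, $i\le n$, with $X_i\in\mathbb R^p$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$. Given $X$, the survival time $T$ has cumulative hazard $H_0(t)e^{\eta}$, where $\eta=X^\top\beta_0$. The normalized log partial likelihood is
$$
L(\beta)=\frac1n\sum_{i=1}^n\delta_i\Big\{X_i^\top\beta-\log\sum_{j:Y_j\ge Y_i}e^{X_j^\top\beta}\Big\}.
$$
Write $U=\nabla L$ and $\mathcal I_n=-\nabla^2L$. Firth's correction uses the Jeffreys prior $\{\det\mathcal I_n(\beta)\}^{1/2}$.

### 2.2 The Cox catalytic prior

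Given synthetic data $(X^*,Y^*)$ and a surrogate hazard $h_0^+$, the population prior of Li and Huang (2023) is proportional to
$$
\exp\big[\tau\,\mathbb E\{X^{*\top}\beta-h_0^+Y^*e^{X^{*\top}\beta}\}\big].
$$
We draw $X^*$ from the empirical law $Q_n$ of the centered vectors $X_i-\bar X$. We draw $Y^*$ independently from the exponential density $g_*$ with rate $h_0^+$. This gives
$$
\pi_{\rm cat}(\beta\mid\tau)\propto\exp\Big\{-\frac\tau n\sum_ie^{(X_i-\bar X)^\top\beta}\Big\}
\propto\exp\big[-\tau\,\mathbb E_{Q_n}\mathrm{KL}\{g_*\,\|\,f_\beta(\cdot\mid X^*)\}\big], \tag{1}
$$
where $f_\beta$ is the Cox density of the survival time. The corresponding mode is their catalytic-regularized estimator (CRE) with infinitely many synthetic points.

## 3 Reversed catalytic priors for Cox models

### 3.1 Prior formulation

Let $Q$ be a covariate law with finite fourth moments. For a survival level $s\in(0,1)$, choose $t>0$ so that $\Lambda=te^{X^\top\beta}$ satisfies $\mathbb E_Qe^{-\Lambda}=s$. Define
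$$
D_s(\beta;Q)=\log\frac{-s\log s}{\mathbb E_Q(\Lambda e^{-\Lambda})}.
$$
The next result shows that these quantities split the reversed divergence over survival levels.

**Proposition 1.** *Let $X\sim Q$. Let $T$ follow a Cox model with coefficient $\beta$ and any continuous unbounded cumulative baseline hazard, and let $S_\beta$ be its marginal survival function.*

1. *$D_s\ge0$, with equality if and only if $X^\top\beta$ is almost surely constant.*
2. *$\nabla D_s=\operatorname{Cov}\{X,\Lambda\mid S_\beta(T)=s\}$.*
3. *The following identity holds and may be differentiated under the integral:*
$$
\int_0^1D_s(\beta;Q)\,ds=\mathrm{MI}_\beta(X;T)=\min_g\mathbb E_Q\mathrm{KL}\{f_\beta(\cdot\mid X)\,\|\,g\}.
$$

Under censoring, we average only over the levels at which events are observed. Let $\hat A$ be the Nelson–Aalen estimator fitted without covariates. Put $\hat s_i=e^{-\hat A(Y_i)}$ and $n_1=\sum_i\delta_i$. The *reversed catalytic prior* is
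$$
\pi_{\rm rev}(\beta\mid\tau)\propto\exp\Big\{-\frac{\tau}{n_1}\sum_{i=1}^n\delta_iD_{\hat s_i}(\beta;Q_n)\Big\}. \tag{2}
$$

### 3.2 Specification of components

The recommended weight is $\tau=p$. Each term of (2) requires the root of one monotone scalar equation, and Proposition 1 supplies its gradient.

The prior is equivariant under affine maps of the covariates and invariant under increasing maps of time. It depends on the outcomes only through the order in which events and censorings occur. Without censoring, it depends on the covariates alone.

### 3.3 Bayesian inference and MAP estimator

We combine each prior with the partial likelihood, following Kalbfleisch (1978) and the derivation of the CRE. All priors are restricted to the convex set
$$
\mathcal B=\{\beta:\max_i|(X_i-\bar X)^\top\beta|\le K_n\},\qquad K_n=(\log n)^{3/4}.
$$
Any $K_n$ with $\sqrt{\log n}\ll K_n\ll\log n$ would serve equally well.

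Write the prior as $\pi\propto e^{-pJ}$. The posterior $\Pi$ has density proportional to $e^{nL-pJ}$ on $\mathcal B$, and $\hat\beta$ denotes its mode. We will show that the mode is unique and interior with high probability. For the flat prior it is then the MPLE, and for (1) it is the CRE.

## 4 Theoretical properties

### 4.1 Conditions and regular priors

The distribution of the data may change with $n$. The constants $K,c_0>0$ are fixed.

**Condition 1.** $X$ is an invertible affine image of a vector with independent coordinates of mean zero, variance one and sub-Gaussian norm at most $K$. Also $\operatorname{Var}\eta\le K$ and $p\le n^{1-c_0}$.

**Condition 2.** $H_0$ is continuous and unbounded. The censoring time $C\in(0,\infty]$ is independent of $(X,T)$, and $d=\mathbb P(\delta=1)\ge1/K$.

Both conditions are assumed from now on. They allow the risk set to empty, so uncensored data are covered. By equivariance we take $X$ itself to have independent standardized coordinates.

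Let $e(t)$ and $V(t)$ be the mean and covariance of $X$ given $T=t$. Let $M(t)=\delta1\{Y\le t\}-H_0(Y\wedge t)e^\eta$. Define
$$
\psi=\int\{X-e(t)\}\,dM(t),\qquad
\mathcal I=\mathbb E\{\delta V(Y)\},\qquad
b=\mathbb E\big[\{X-e(Y)\}H_0(Y)e^\eta\,\big|\,\delta=1\big].
$$
Here $\psi$ is the efficient score and $\mathcal I=\mathbb E\psi\psi^\top$ is the efficient information.

We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\mathbb P(|\xi|>n^\varepsilon a)\le n^{-D}$ for all fixed $\varepsilon,D>0$ and all large $n$ (Erdős et al. 2013). Such bounds are uniform over subject indices and deterministic unit vectors. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We also put
$$
|x|_\infty=\max_j|X_j^\top x|,\qquad \mathcal B^+=\{\beta:|\beta|_\infty\le2K_n\}.
$$

Let $J^{(i)}$ be $J$ computed without subject $i$. We call a prior *regular* if the following bounds hold simultaneously for $\beta\in\mathcal B^+$ and all vectors $x,x'$.

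- **(R1)** $\|\nabla J\|+\|\nabla^2J\|+\|\nabla^2J^{(i)}\|\prec1$ and $\nabla^3J[x',x,x]\prec|x'|_\infty|x|_\infty^2$.
- **(R2)** $\|\nabla J-\nabla J^{(i)}\|\prec\sqrt p/n$.

A regular prior has *drift* $g$, a deterministic vector, if $v^\top\{\nabla J(\hat\beta)-g\}\prec p/n+p^{-1/2}$ for deterministic unit vectors $v$.

**Proposition 2.** *For deterministic $0\le\tau\le Kp$, the following priors are regular and have the stated drifts.*

| Prior | Drift $g$ |
|---|---|
| Flat | $0$ |
| Jeffreys | $0$ |
| Catalytic, (1) | $(\tau/p)\,\mathbb E(Xe^\eta)$ |
| Reversed catalytic, (2) | $(\tau/p)\,b$ |

### 4.2 Bias

Both theorems below have errors governed by
$$
\rho=(p/n)^2+\sqrt p/n.
$$

**Theorem 1 (Expansion of the mode).** *For a regular prior with drift $g$ and a deterministic unit vector $a$,*
$$
a^\top(\hat\beta-\beta_0)=\frac1n\sum_{i=1}^na^\top\mathcal I^{-1}\psi_i+\frac pn\,a^\top\mathcal I^{-1}(b-g)+O_\prec(\rho).
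$$
*Moreover, $\beta_0^\top b\ge c\|\beta_0\|^2$ for a constant $c>0$. Without censoring,*
$$
b=\nabla_\beta\,\mathrm{MI}_\beta(X;T)\big|_{\beta=\beta_0}.
$$

The bias arises as follows. Fitting moves each subject's log risk by about $p/(nd)$ times that subject's martingale residual. Among subjects still at risk at time $t$, this residual has conditional mean $-H_0(t)e^\eta$. High-risk subjects therefore receive too little weight in the risk sets, and the coefficients grow to compensate.

The Jeffreys prior misses this effect. Its gradient is a covariance between covariates and leverages, and in high dimensions the leverages are nearly constant.

### 4.3 Coverage

Put $\sigma_a^2=a^\top\mathcal I^{-1}a$.

**Theorem 2 (Bernstein–von Mises theorem for contrasts).** *For a regular prior and a deterministic unit vector $a$,*
$$
\sup_{A\ \mathrm{Borel}}\Big|\Pi\{\sqrt n\,a^\top(\beta-\hat\beta)\in A\}-N(0,\sigma_a^2)(A)\Big|\prec\sqrt n\,\rho=\frac{p^2}{n^{3/2}}+\sqrt{\frac pn}.
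$$

**Corollary 1.** *Let $p\le n^{3/4-c}$ for some $c>0$, and let $z=\Phi^{-1}(1-\alpha/2)$. Under a regular prior with drift $g$, the equal-tailed $1-\alpha$ credible interval for $a^\top\beta$ has length $\{2z\sigma_a+o_P(1)\}/\sqrt n$. Its coverage is*
$$
\Phi(z-\lambda_n)-\Phi(-z-\lambda_n)+o(1),\qquad
\lambda_n=\frac p{\sqrt n}\,\frac{a^\top\mathcal I^{-1}(b-g)}{\sigma_a}.
$$
*In particular:*

1. *Under $\pi_{\rm rev}(\cdot\mid p)$, the coverage tends to $1-\alpha$ for every sequence of contrasts.*
2. *If $\|\beta_0\|$ is bounded below and $\tau\le Kp$, then $\pi_{\rm rev}(\cdot\mid\tau)$ has this property if and only if $\tau=p+o(\sqrt n)$.*
3. *Under the flat and Jeffreys priors, the coverage for $a=b/\|b\|$ tends to zero whenever $p\|\beta_0\|/\sqrt n\to\infty$.*

## 5 Illustration with Gaussian covariates

Let $X\sim N(0,I_p)$ with no censoring, and put $\sigma=\|\beta_0\|$. Then $\log H_0(T)=W-\eta$, where $e^W$ is standard exponential and independent of $X$. Let $\iota$ be the Fisher information for location of $W-\eta$.

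De Bruijn's identity states that the entropy of $W-\eta$ has derivative $\iota/2$ in $\sigma^2$. Hence $b=\iota\beta_0$. Gaussian integration by parts shows that $\mathbb E(\eta\mid T)$ is $\sigma^2$ times the logarithmic derivative of the density of $W-\eta$. Hence $\mathcal I\beta_0=(1-\sigma^2\iota)\beta_0$.

The variable $W$ has Fisher information $1$ and variance $\pi^2/6$. Inverse Fisher information is superadditive under convolution (Stam 1959) and is at most the variance. Therefore
$$
1+\sigma^2\le1/\iota\le\pi^2/6+\sigma^2.
$$
The leading bias of both the MPLE and Firth's estimator is thus
$$
\frac pn\,k\,\beta_0,\qquad k=\frac1{1/\iota-\sigma^2}\in\Big[\frac6{\pi^2},\,1\Big].
$$
For $\sqrt n\ll p\le n^{3/4-c}$, the flat and Jeffreys intervals fail for every coefficient that is bounded away from zero.

The catalytic prior (1) has drift $(\tau/p)e^{\sigma^2/2}\beta_0$. It cancels the leading bias only when $\tau/p=\iota e^{-\sigma^2/2}$. This ratio lies in $[0.22,0.31]$ at $\sigma=1$ and in $[0.023,0.028]$ at $\sigma=2$, so no weight serves both cases. At $\sigma=1$, the choice $\tau=p$ reverses the sign of the bias and more than doubles its size.

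## 6 Discussion

The weight $\tau=p$ has a precise justification in the Cox model, but for the reversed divergence. By Corollary 1, any regular prior with a drift that gives correct coverage for all contrasts must match the drift of the reversed prior up to $o(\sqrt n/p)$.

These results concern bias and coverage. For prediction or total squared error, the stronger shrinkage of the original prior may be preferable. We report no finite-sample experiments.

Several questions remain open. We do not know whether the exponent $3/4$ is sharp for (2), and we make no claim when $p$ is proportional to $n$. Covariate-dependent censoring, a full process prior on $H_0$, and the weighted mixture estimator of Li and Huang (2023) would each need further analysis.

## Appendix A. Related literature

**Priors.** Penalizing the divergence in our direction is an established idea. It underlies entropic priors (Caticha and Preuss 2004) and penalized complexity priors (Simpson et al. 2017). Pereyra et al. (2017) observed that the same reversal turns label smoothing into an entropy penalty. The closest result on the weight is that of Rigon and Aliverti (2023), whose conjugate prior of weight $p$ approximates Firth's correction in logistic regression. To our knowledge, the link between mutual information and the bias of Cox regression is new.

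**Bias.** Montenegro et al. (2004) and Pierce and Bellio (2015) study Cox corrections for fixed $p$. For Gaussian covariates with $p$ proportional to $n$, Coolen et al. (2017), Sheikh and Coolen (2019) and Zhang et al. (2022) describe the inflation through fixed-point equations, using replica calculations or convergence assumptions. Massa et al. (2022) and Li and Huang (2024) treat parametric models in that regime. These results do not locate a fixed contrast to accuracy $o(n^{-1/2})$. Chang et al. (2023) reach $p=o(n^{2/3})$ for projection parameters. In some parametric models, iterated bootstrap corrections of point estimates reach higher dimensions (Koltchinskii 2022). Sáenz and Sur (2026) describe posterior marginals of generalized linear models in the proportional regime.

**Techniques.** We use leave-one-out analysis (El Karoui et al. 2013), applied along an iteration as in Ma et al. (2020). The Hessian comparison in Lemma 2 appears in Huang et al. (2013). Lemma 5 adapts the dyadic argument of Bousquet et al. (2020). Kasprzak et al. (2022) and Katsevich (2023) use log-Sobolev inequalities for Laplace approximations, and Rosa (2026) applies Stein's method to posterior functionals.

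## Appendix B. Proof of Proposition 1

Part 1 is Jensen's inequality for the strictly concave function $-x\log x$, applied to $e^{-\Lambda}$.

Let $\omega$ be the law with $Q$-density proportional to $\Lambda e^{-\Lambda}$. This is the law of $X$ given $S_\beta(T)=s$. Differentiating $\mathbb E_Qe^{-\Lambda}=s$ in a direction $x$ gives
$$
\partial_x\log\Lambda=\tilde x:=X^\top x-\mathbb E_\omega X^\top x,\qquad
\partial_x\log(\Lambda e^{-\Lambda})=(1-\Lambda)\tilde x. \tag{3}
$$
Thus $\partial_xD_s=\mathbb E_\omega(\Lambda\tilde x)$, which is part 2.

For part 3, transform $T$ to $W-X^\top\beta$, with $e^W$ standard exponential and independent of $X$. At its upper $s$-quantile, this variable has density $\mathbb E_Q(\Lambda e^{-\Lambda})$. At its own upper $s$-quantile, $W$ has density $-s\log s$. So $\int D_s\,ds$ is the difference of their entropies, which is the mutual information. The minimum over $g$ is attained at the marginal law of $T$.

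Finally, part 2 gives $\int\|\nabla D_s\|^2ds\le(24\,\mathbb E_Q\|X\|^4)^{1/2}$ for all $\beta$. The gradients are continuous in $\beta$ and uniformly integrable in $s$, which justifies differentiation. ∎

## Appendix C. Preliminary bounds

The posteriors use only the ranks of the times, so we take $H_0(t)=t$. Put
$$
r=\sqrt{p/n},\qquad\zeta=r^2+n^{-1/2},\qquad\kappa=p/(nd).
$$
Then $\zeta^2\le2\rho$ and $r/\sqrt n=\sqrt p/n\le\min(\rho,r^2)$. Throughout, $v$ is a deterministic vector of bounded norm and $z=v^\top X$. From here on $\Lambda_i=Y_ie^{\eta_i}$ and $M_i=\delta_i-\Lambda_i$. Statements about the sample hold outside events of probability smaller than every power of $n^{-1}$.

Let $P_n$ denote the sample average, and define
$$
R(t)=1\{Y\ge t\},\quad y=\mathbb ER,\quad \hat y=P_nR,\quad s_0=\mathbb E(Re^\eta),\quad\hat S_0=P_n(Re^\eta).
$$
Put $\bar N(t)=P_n(\delta1\{Y\le t\})$, $\hat y_i=\hat y(Y_i)$ and $S(t)=\mathbb P(T>t)$. Errors from small risk sets are absorbed by the deterministic bound
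$$
\int\frac{d\bar N}{\hat y}\le\frac1n\sum_i\frac1{\hat y_i}\le1+\log n. \tag{4}
$$

Write $\mathbb E_tf=\mathbb E\{R(t)e^\eta f\}/s_0(t)$. On functions of $X$, this is expectation given $T=t$, and also given $(Y,\delta)=(t,1)$. Hence
$$
b=\mathbb E\{\gamma(Y)\mid\delta=1\},\qquad\gamma(t)=t\operatorname{Cov}_t(X,e^\eta).
$$
Let $\hat{\mathbb E}_t^\beta$ be the average with probability weights $w_j(t,\beta)\propto R_j(t)e^{X_j^\top\beta}$. Denote its covariate mean and covariance by $\hat e$ and $\hat V$, so that $\mathcal I_n=\int\hat V\,d\bar N$.

We use the Rosenthal and Burkholder–Davis–Gundy inequalities, and the following three results.

- **Hanson–Wright** (Rudelson and Vershynin 2013). For a fixed matrix $A$, $\|X^\top AX-\operatorname{tr}A\|_{L^q}\le C_q\|A\|_F$.
- **Matrix Bernstein** (Tropp 2012). For independent centered symmetric $p\times p$ matrices with $\|A_i\|\le m$ and $\|\sum\mathbb EA_i^2\|\le s^2$, we have $\mathbb P(\|\sum A_i\|>x)\le2p\exp\{-x^2/(2s^2+2mx/3)\}$.
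- **Uniform log-concavity** (Bobkov and Ledoux 2000). If $\nu$ has an $m$-strongly convex potential on a convex set, then
$$
\operatorname{Var}_\nu h\le\frac1m\mathbb E_\nu\|\nabla h\|^2,\qquad
W_2^2(\nu',\nu)\le\frac1{m^2}\mathbb E_{\nu'}\Big\|\nabla\log\frac{d\nu'}{d\nu}\Big\|^2. \tag{5}
$$
The second bound combines the transport and log-Sobolev inequalities.

If each moment of $\xi$ grows at most polynomially and $a\ge n^{-C}$ is deterministic, then $\xi\prec a$ is equivalent to $\|\xi\|_{L^q}\le n^{o(1)}a$ for every $q$. We pass freely between these forms.

**Lemma 1.** *Sample quantities in this lemma are evaluated at $\beta_0$, and bounds in $t$ hold simultaneously for $t\le\max_iY_i$.*

*(a) The quantities $\|e(t)\|$, $\|V(t)\|$, $\|\gamma(t)\|$ and $\{s_0(t)/y(t)\}^{\pm1}$ are $\prec1$. Their values at $t=Y$, and $v^\top\psi$, have bounded moments of every order.*

*(b) $cI_p\preceq\mathcal I\preceq I_p$, $\|\mathcal I-dI_p\|_F\le C$ and $\beta_0^\top b\ge c\|\beta_0\|^2$.*

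*(c) $\|X_i\|^2-p\prec\sqrt p$, $X_i^\top X_j\prec\sqrt p$ for $i\ne j$, and $\|P_nXX^\top-I_p\|+\|\bar X\|\prec r$. Also $|\beta_0|_\infty\le K_n/4$ and $\{|\beta|_\infty\le K_n/2\}\subset\mathcal B\subset\mathcal B^+$.*

*(d) $y\prec\hat y\prec y+1/n$, and*
$$
|s_0/\hat S_0-1|+|v^\top(\hat e-e)|\prec(n\hat y)^{-1/2},\qquad\|\hat V-V\|\prec r/\hat y,
$$
$$
\Big|\int_0^t\frac{d\bar N}{\hat S_0}-t\Big|+|\hat A(t)+\log S(t)|\prec\frac{n^{-1/2}}{\hat y(t)}.
$$

*(e) $\|\int V\,d\bar N-\mathcal I\|\prec n^{-1/2}$, $\|\mathcal I_n-\mathcal I\|\prec r$ and $v^\top(U-P_n\psi)\prec1/n$.*

*Proof.* (a) Put $\ell(t)=\{1-\log y(t)\}^{1/2}$. Sub-Gaussianity gives $\mathbb E(e^{z^2/C}\mid Y\ge t)\le2/y$. Jensen's inequality then gives $e^{-C\ell}\le s_0/y\le e^{C\ell}$. By Cauchy–Schwarz, $\mathbb E_te^{z^2/C}\le Cy^{-2}$. It follows that $\mathbb E_t|z|^k\le C_k\ell^k$ and $\mathbb E_te^{k\eta}\le e^{C_k\ell}$.

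The claims follow because $\ell$ is nondecreasing, $\mathbb P\{y(Y)\le x\}\le x$, and $Y\le T$ has bounded moments. For the score, use $|v^\top\psi|\le\{|z|+C\ell(Y)\}(1+Ye^\eta)$.

(b) We have $\mathcal I=\mathbb E(\delta XX^\top)-\mathbb E\{\delta e(Y)e(Y)^\top\}\preceq I_p$. The second matrix has bounded trace. For any $f\in L^2$, Hanson–Wright and duality give
$$
\|\mathbb E\{f(XX^\top-I_p)\}\|_F\le C\|f\|_{L^2}. \tag{6}
$$
Taking $f=\delta$ proves the Frobenius bound.

With probability at least $d/2$, an event is observed at a time $t$ with $S(t)\in[d/4,1-d/4]$. These times lie in a fixed compact subset of $(0,\infty)$. At such times, the density of $X$ under $\mathbb E_t$, relative to its marginal law, is at least $te^\eta\exp(-te^\eta)$. This is bounded below on $\{|\eta|\le C'\}$. Using an independent copy, for $\|v\|=1$ and large $C'$ we get
$$
\operatorname{Var}_tz\ge c\,\mathbb E\{(z-\tilde z)^2;\ |\eta|,|\tilde\eta|\le C'\}\ge c'.
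$$
The same argument applied to the nonnegative product $(\eta-\tilde\eta)(e^\eta-e^{\tilde\eta})$ bounds $\beta_0^\top b$.

(c) The estimates follow from sub-Gaussian tails, Hanson–Wright and matrix Bernstein after truncation. On $\mathcal B$ they give $\|\beta\|\le2K_n$ and hence $|\bar X^\top\beta|\le K_n$. This proves the second inclusion, and the first is immediate.

(d) For $f\in\{1,e^\eta,ze^\eta\}$, Rosenthal's inequality and matrix Bernstein give
$$
(P_n-\mathbb E)(Rf)\prec\sqrt{y/n}+1/n,\qquad\|(P_n-\mathbb E)(Re^\eta XX^\top)\|\prec r.
$$
To make these simultaneous in $t$, apply them to $\{Y\ge t\}$ and $\{Y>t\}$ at the $n$-quantiles of $Y$. Each gap has probability at most $1/n$ and contains $O_\prec(1)$ observations. Since $\hat y\ge1/n$ and $\hat S_0\ge e^{-K_n}\hat y$, taking ratios proves the first assertions.

The processes $\bar M(t)=\bar N(t)-\int_0^t\hat S_0(t')\,dt'$ and $\bar N(t)+\int_0^t\hat y\,d\log S$ are centered averages of differences of monotone processes with bounded moments. A grid argument shows that their suprema are $\prec n^{-1/2}$. Integration by parts against the monotone functions $1/\hat S_0$ and $1/\hat y$ gives the last display.

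(e) The first bound is matrix Bernstein. The second then follows from (d) and (4). Finally, $v^\top(U-P_n\psi)=\int v^\top(e-\hat e)\,d\bar M$ is a martingale integral. Its quadratic variation is $n^{-1}\int\{v^\top(\hat e-e)\}^2d\bar N\prec n^{-2}$. ∎

A superscript $(i)$ means that subject $i$ is deleted, with the factor $1/n$ in $L$ retained. Put $\hat\Lambda_i(\beta)=\sum_k\delta_kw_i(Y_k,\beta)$, and let $\|\cdot\|_*$ be the nuclear norm.

**Lemma 2.** *The following hold simultaneously on $\mathcal B^+$.*

*(a) $w_j\prec1/(n\hat y)$, $\hat\Lambda_i\prec1$, and $\|\hat e\|+\|\hat e^{(i)}\|\prec\min(\sqrt p,\hat y^{-1/2})$.*

*(b) $e^{-2|x|_\infty}\mathcal I_n(\beta)\preceq\mathcal I_n(\beta+x)\preceq e^{2|x|_\infty}\mathcal I_n(\beta)$, and $\|\mathcal I_n^{\pm1}\|\prec1$. For fixed $k\ge2$,*
$$
\nabla^kL[x_1,\dots,x_k]\prec\|x_1\|\,\|x_2\|\prod_{l\ge3}|x_l|_\infty.
$$

*(c) $n(U-U^{(i)})=(\delta_i-\hat\Lambda_i)X_i-q_i$, where $\|q_i\|\prec\min(\sqrt p,\hat y_i^{-1/2})$.*

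*(d) $\|\mathcal I_n-\mathcal I_n^{(i)}\|_*\prec r^2$.*

*Proof.* All relative risks lie in $[e^{-2K_n},e^{2K_n}]$. This bounds $w_j$, and (4) bounds $\hat\Lambda_i$. Also $\|\hat e\|^2\le\|\hat{\mathbb E}^\beta_tXX^\top\|\prec\min(p,1/\hat y)$. The same holds after deletion, with $\hat e^{(i)}=0$ for an empty risk set. This proves (a).

Adding $x$ to $\beta$ multiplies each weight by a factor between $e^{-2|x|_\infty}$ and $e^{2|x|_\infty}$. A variance is a minimum of weighted sums of squares, so it obeys the same comparison. Lemma 1 then bounds $\mathcal I_n^{\pm1}$. The higher derivatives of $L$ are integrals of joint cumulants. Each cumulant is bounded by a constant times two standard deviations and the sup norms of the other arguments. This proves (b).

The identity $\hat e-\hat e^{(i)}=w_i(X_i-\hat e^{(i)})$ gives
$$
n(U-U^{(i)})=\sum_{k:Y_k\le Y_i}\delta_k\{1_{k=i}-w_i(Y_k)\}\{X_i-\hat e^{(i)}(Y_k)\},
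$$
which proves (c). Similarly,
$$
\hat V-\hat V^{(i)}=-w_i\hat V^{(i)}+w_i(1-w_i)(X_i-\hat e^{(i)})^{\otimes2}
$$
has nuclear norm $\prec pw_i$. Integrating, and adding $O_\prec(p/n)$ for the event of subject $i$, proves (d). ∎

## Appendix D. Proof of Theorem 1

Put $F=-L+r^2J$, $\Delta=\hat\beta-\beta_0$, $\xi_i=\mathcal I^{-1}\psi_i$ and $\bar\xi=P_n\xi$. By Lemma 2(b) and (R1), $F$ is $m$-strongly convex on $\mathcal B$ with $1/m\prec1$. Lemmas 3–6 use no property of the prior beyond regularity.

### D.1 Localization

**Lemma 3.** *The mode is interior, $|\Delta|_\infty\prec r$, and $\|\Delta-\bar\xi\|\prec r^2$. There are vectors $\Delta^{(i)}$ in the unit ball, not depending on $O_i$, such that*
$$
\|\Delta-\Delta^{(i)}\|\prec\sqrt p/n,\qquad\|\nabla F^{(i)}(\beta_0+\Delta^{(i)})\|\prec n^{-10}.
$$

*Proof.* Let $\Gamma(x)=x-\mathcal I^{-1}\nabla F(\beta_0+x)$, and define $\Gamma^{(i)}$ from $F^{(i)}$ in the same way. For $|x|_\infty\le1$, Lemmas 1–2 and regularity give
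$$
\|\nabla\Gamma\|+\|\nabla\Gamma^{(i)}\|\prec r+|x|_\infty,\qquad
\|\Gamma-\Gamma^{(i)}\|\prec\sqrt p/n,\qquad\|\Gamma(0)-\bar\xi\|\prec r^2.
$$
Also $\|\bar\xi\|\prec r$. Iterate both maps from zero to obtain $\Delta_k$ and $\Delta_k^{(i)}$. We claim that, for each fixed $k\ge1$,
$$
\|\Delta_k-\Delta_{k-1}\|\prec r^k,\qquad
\|\Delta_k-\Delta_k^{(i)}\|\prec\sqrt p/n,\qquad
|\Delta_k|_\infty+|\Delta_k^{(i)}|_\infty\prec r.
$$
Given the claim for earlier iterates, the first two bounds follow from the estimates on $\Gamma$. They imply $\|\Delta_k^{(i)}\|\prec r$. Since $X_i$ is independent of $\Delta_k^{(i)}$,
$$
|X_i^\top\Delta_k|\le|X_i^\top\Delta_k^{(i)}|+\|X_i\|\,\|\Delta_k-\Delta_k^{(i)}\|\prec r+r^2.
$$
This bounds $|\Delta_k|_\infty$. As $|\Delta_k-\Delta_k^{(i)}|_\infty\prec r^2$, the induction closes. The increments of $\Delta_k^{(i)}$ are likewise $\prec r^k$.

Choose a fixed $k$ with $r^k\le n^{-10}$. Both gradients at the $k$th iterates are then $\prec n^{-10}$. Strong convexity gives $\|\Delta-\Delta_k\|\prec n^{-10}$. Take $\Delta^{(i)}=\Delta_k^{(i)}$, replaced by zero if it is undefined or outside the unit ball. ∎

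Suppose $x$ is deterministic or a function of a single $O_k$, and $\|x\|\prec1$. Then
$$
x^\top\Delta\prec\zeta. \tag{7}
$$
Indeed, $x^\top\xi_k/n\prec r^2$, and the rest of $x^\top\bar\xi$ is a conditionally centered independent sum.

### D.2 The effect of a subject on its own fit

For a given $\beta$, let $\mu$ be the measure $w_j(t,\beta)\,d\bar N(t)$ on pairs $(t,j)$, and let $Z=X_j-\hat e(t,\beta)$. Then $\mu[Z]=0$ and $\mu[ZZ^\top]=\mathcal I_n$. By Cauchy–Schwarz,
$$
\|\mu[hZ]\|^2\le\|\mathcal I_n\|\,\mu[h^2]. \tag{8}
$$
Write $u_i=X_i^\top\Delta$, $u_i^-=X_i^\top\Delta^{(i)}$ and $G=\mathcal I_n(\hat\beta)$.

**Lemma 4.** *With $\mu$ evaluated at $\hat\beta$,*
$$
\|\mu[Z\,Z^\top G^{-1}Z]\|\prec n\rho. \tag{9}
$$
*Moreover,*
$$
u_i=u_i^-+\kappa(\delta_i-\Lambda_ie^{u_i^-})+O_\prec(\rho/\hat y_i). \tag{10}
$$

*Proof.* Let $G_i=\mathcal I_n^{(i)}(\beta_0+\Delta^{(i)})$, which is independent of $O_i$. We have $\|G_i-\mathcal I\|\prec r$, so $E_i=G_i-dI_p$ satisfies $\|E_i\|_F\prec1+\sqrt p\,r$. On $\mathcal B^+$,
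$$
\operatorname{tr}\mathcal I_n=\int\big(\hat{\mathbb E}_t^\beta\|X\|^2-\|\hat e\|^2\big)\,d\bar N=pd+O_\prec(\sqrt p).
$$
Lemma 2(d) therefore gives $\operatorname{tr}E_i\prec\sqrt p$. From the identity
$$
G_i^{-1}=d^{-1}I_p-d^{-2}E_i+d^{-2}E_iG_i^{-1}E_i
$$
we obtain $n^{-1}\operatorname{tr}G_i^{-1}=\kappa+O_\prec(\rho)$. Hanson–Wright, applied conditionally on $G_i$, now shows that
$$
n^{-1}X_i^\top\tilde G^{-1}X_i=\kappa+O_\prec(\rho)\qquad\text{whenever }\|\tilde G-G_i\|\prec r^2. \tag{11}
$$
Here replacing $G_i$ by $\tilde G$ costs only $O_\prec(r^4)$.

Since $|\Delta-\Delta^{(i)}|_\infty\prec r^2$, we may take $\tilde G=G$. With Lemma 2(a), this gives $n^{-1}Z^\top G^{-1}Z-\kappa\prec\rho/\sqrt{\hat y}$. Now $\mu[Z]=0$, (8) and (4) prove (9).

We may also take $\tilde G$ to be the average of $\nabla^2F^{(i)}$ on the segment from $\beta_0+\Delta^{(i)}$ to $\hat\beta$. As $\nabla F(\hat\beta)=0$,
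$$
\tilde G(\Delta-\Delta^{(i)})=(U-U^{(i)})(\hat\beta)-r^2(\nabla J-\nabla J^{(i)})(\hat\beta)+O_\prec(n^{-10}).
$$
Lemma 2(c), (R2) and (11) yield
$$
u_i-u_i^-=\kappa\{\delta_i-\hat\Lambda_i(\hat\beta)\}+O_\prec(\rho/\hat y_i).
$$

It remains to evaluate $\hat\Lambda_i(\hat\beta)$. At each observed time $t$, Lemma 1(d) and (7) give
$$
\hat{\mathbb E}_t^{\beta_0}e^u=1+\hat e(t,\beta_0)^\top\Delta+O_\prec(r^2)=1+O_\prec(\zeta/\sqrt{\hat y}). \tag{12}
$$
Using Lemma 1(d) again,
$$
\hat\Lambda_i(\hat\beta)=e^{\eta_i+u_i}\int_0^{Y_i}\frac{d\bar N}{\hat S_0\,\hat{\mathbb E}_t^{\beta_0}e^u}=\Lambda_ie^{u_i}+O_\prec(\zeta/\hat y_i).
$$
Since $u_i-u_i^-\prec r^2$ and $\kappa\zeta\le C\rho$, (10) follows. ∎

### D.3 Averaging

**Lemma 5.** *Let $h_1,\dots,h_n$ be functions of independent $O_1,\dots,O_n$ with $\mathbb E(h_i\mid O_j,j\ne i)=0$. Fix $q\ge2$. Suppose $\|h_i\|_{L^q}\le A$, and resampling any $O_j$ with $j\ne i$ changes $h_i$ by at most $B$ in $L^q$. Then*
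$$
\|n^{-1}\textstyle\sum_ih_i\|_{L^q}\le C_q(An^{-1/2}+B\log n).
$$

*Proof.* Take nested dyadic partitions of the indices, with blocks of size at most $2^l$ at level $l$. Let $h_i^l$ be the conditional expectation of $h_i$ given $O_i$ and all observations outside the level-$l$ block of $i$. Then $h_i^0=h_i$. At the top level the variables are independent and centered, so their sum has norm at most $C_qA\sqrt n$.

The difference $h_i^l-h_i^{l+1}$ is a sum of at most $2^l$ martingale differences, each of norm at most $B$. Its norm is therefore at most $C_qB2^{l/2}$. Within a level-$l$ block, these differences are independent and centered given the observations outside the block. Their sum has norm at most $C_qB2^l$. Summing over blocks and levels proves the claim. ∎

**Lemma 6.** *If the deterministic function $f$ is such that $f(O)$ has bounded moments of every order, then*
$$
P_n\{f(e^u-1)\}=\mathbb E(fX)^\top\Delta+\tfrac12\|\Delta\|^2\,\mathbb Ef+\kappa\,\mathbb E(fM)+O_\prec(\rho).
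$$

*Proof.* For $k=1,2,3$, define $m_k(x)=\mathbb E\{f(X^\top x)^k\}$. Apply Lemma 5 to
$$
h_i=f(O_i)(u_i^-)^k-m_k(\Delta^{(i)}).
$$
Clearly $h_i\prec r$. Resampling $O_j$ leaves $\Delta^{(j)}$ unchanged, so by Lemma 3 it moves $\Delta^{(i)}$ by $O_\prec(\sqrt p/n)$. Both versions of $\Delta^{(i)}$ are independent of $X_i$. Hence $h_i$ also moves by $O_\prec(\sqrt p/n)$. Since $m_k$ is Lipschitz on the unit ball, we obtain
$$
P_n\{f(u^-)^k\}=m_k(\Delta)+O_\prec(\rho). \tag{13}
$$

For $k=2$, let $A=\mathbb E\{f(XX^\top-I_p)\}$. By (6), $\|A\|_F\le C$, so $\|A\bar\xi\|\prec n^{-1/2}$. Consequently
$$
m_2(\Delta)-\|\Delta\|^2\mathbb Ef=\Delta^\top A\Delta\prec rn^{-1/2}+r^4=\rho.
$$

For $k=3$, the trilinear form $\mathcal T$ associated with $m_3$ has bounded operator norm. Thus $m_3(\Delta)=m_3(\bar\xi)+O_\prec(r^4)$. Independence and centering give
$$
\mathbb Em_3(\bar\xi)=n^{-2}\mathbb Em_3(\xi_1)=O(p^{3/2}/n^2).
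$$
The vector $x=\bar\xi-\xi_i/n$ is independent of $\xi_i$, so
$$
m_3(\bar\xi)-m_3(x)=3\mathcal T[x,x,\xi_i]/n+O_\prec(rp/n^2)\prec r^2/n.
$$
Burkholder's inequality for the Doob martingale gives $m_3(\bar\xi)-\mathbb Em_3(\bar\xi)\prec r^2/\sqrt n$. Hence $m_3(\Delta)\prec\rho$.

Finally, (10) and Taylor's theorem give
$$
e^{u_i}-1=u_i^-+\tfrac12(u_i^-)^2+\tfrac16(u_i^-)^3+\kappa M_i+\kappa(\delta_i-2\Lambda_i)u_i^-+O_\prec(\rho/\hat y_i).
$$
Multiply by $f(O_i)$ and average. The first three terms were evaluated above. The fourth gives $\kappa\mathbb E(fM)+O_\prec(\kappa/\sqrt n)$. The fifth is $\prec\kappa\zeta$ by (13) and (7). The remainder is controlled by (4). ∎

### D.4 Completion of the proof

Take $v=\mathcal I^{-1}a$. Apply Lemma 6 to $R(t)e^\eta$ and $R(t)e^\eta z$. The quantile grid of Lemma 1 makes the result simultaneous in $t$.

The combination $f_t=R(t)e^\eta\{z-v^\top e(t)\}$ has mean zero. The martingale property gives $\mathbb E(M\mid X,Y\ge t)=-te^\eta$. Therefore
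$$
P_n\{f_t(e^u-1)\}=s_0(t)\{v^\top V(t)\Delta-\kappa v^\top\gamma(t)\}+O_\prec(\rho).
$$
At observed times, the expression in braces is $\prec\zeta$ by (7). Using Lemma 1(d) and (12), we get
$$
\hat{\mathbb E}_t^{\hat\beta}z-\hat{\mathbb E}_t^{\beta_0}z
=\frac{\hat{\mathbb E}_t^{\beta_0}\{(z-\hat{\mathbb E}_t^{\beta_0}z)(e^u-1)\}}{\hat{\mathbb E}_t^{\beta_0}e^u}
=v^\top V(t)\Delta-\kappa v^\top\gamma(t)+O_\prec(\rho/\hat y).
$$
Integrate against $\bar N$. By (4), Lemma 1(e) and $\int v^\top\gamma\,d\bar N=d\,v^\top b+O_\prec(n^{-1/2})$,
$$
v^\top U(\hat\beta)=v^\top P_n\psi-a^\top\Delta+r^2v^\top b+O_\prec(\rho).
$$
The left side equals $r^2v^\top\nabla J(\hat\beta)=r^2v^\top g+O_\prec(\rho)$. This proves the expansion.

The lower bound on $\beta_0^\top b$ is in Lemma 1(b). By Proposition 1, $\gamma(t)=\nabla D_{S(t)}(\beta_0;Q)$ when $Q$ is the law of $X$. Without censoring, $S(Y)$ is uniform, so $b=\int_0^1\nabla D_s\,ds=\nabla\mathrm{MI}$. ∎

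## Appendix E. Proof of Proposition 2

The flat prior is immediate. For the other priors, the bound on $\nabla^2J^{(i)}$ has the same proof as that on $\nabla^2J$.

We first record a consequence of Lemma 3. Let $f_l(t,x)=\exp(lx-te^x)$ for $l=0,1,2$. Under any regular prior, for $k=0,1$ and simultaneously for $0\le t\le n$,
$$
P_n\{z^kf_l(t,X^\top\hat\beta)\}=\mathbb E\{z^kf_l(t,\eta)\}+O_\prec(\zeta). \tag{14}
$$
To see this, expand to first order in $u$, with remainder $O_\prec(r^2)$. The constant term has sampling error $O_\prec(n^{-1/2})$. The coefficient of $\Delta$ is within $O_\prec(r)$ in norm of a bounded deterministic vector, to which (7) applies. A grid of polynomial size gives uniformity in $t$.

### E.1 The catalytic prior

Here $J=(\tau/p)e^{-\bar X^\top\beta}P_ne^{X^\top\beta}$. Since all relative risks are $\prec1$, (R1) follows from Lemma 1(c). Deleting a subject changes each scalar average in $\nabla J$ by $O_\prec(1/n)$ and each vector average by $O_\prec(\sqrt p/n)$. This gives (R2).

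The drift follows from (14) at $t=0$, together with $\bar X^\top\hat\beta\prec\zeta$ and $v^\top\bar X\prec\zeta$.

### E.2 The reversed prior

It suffices to take $\tau=p$. Define
$$
A_\beta(t)=-\log P_nf_0(t,X^\top\beta),\qquad
\omega_j\propto f_1(t,X_j^\top\beta),\qquad
\gamma_\beta(t)=t\operatorname{Cov}_\omega(X,e^{X^\top\beta}).
$$
The function $D_s$ is unchanged by translating the covariates. Proposition 1 therefore gives
$$
\nabla J=\frac1{n_1}\sum_k\delta_k\gamma_\beta(t_k),\qquad\text{where }A_\beta(t_k)=\hat A(Y_k).
$$
A harmonic sum shows that $\hat A(Y_k)\le1+\log(1/\hat y_k)$, so $\hat s_k\ge\hat y_k/3$. On $\mathcal B^+$, the slope of $A_\beta$ lies in $[e^{-2K_n},e^{2K_n}]$. Hence $t_k\prec1$, and $\omega_j\prec1/(n\hat y_k)$ at $t=t_k$. For $t\prec1$, direct differentiation gives
$$
|x^\top\gamma_\beta(t)|+|x^\top\partial_t\gamma_\beta(t)|\prec|x|_\infty\prec\sqrt p\,\|x\|. \tag{15}
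$$

*Condition (R1).* By (3), each directional derivative of $D_{\hat s_k}$ is a polynomial in $\omega$-averages of the directions multiplied by powers of $t_ke^{X^\top\beta}\prec1$. It is multilinear in the directions. The square of the first derivative and the absolute second derivative are thus
$$
\prec\mathbb E_\omega(X^\top x)^2\prec\|x\|^2/\hat y_k.
$$
The third derivative is bounded by the product of the sup norms. Averaging with (4) proves (R1).

*Condition (R2).* Consider an event $k\ne i$ with $n\hat y_k\ge6$. Deleting subject $i$ changes $\hat A(Y_k)$ by $O\{1/(n\hat y_k)\}$, by a telescoping sum. At fixed $t=t_k$, it changes $A_\beta$ by the same order, and it changes $\omega$ by $O_\prec\{1/(n\hat y_k)\}$ in total variation.

The slope bound and (15) show that the $k$th summand changes by $O_\prec\{\sqrt p/(n\hat y_k)\}$. If $n\hat y_k<6$, this follows from (15) alone. Removing the $i$th summand and updating $n_1$ costs $O_\prec(\sqrt p/n)$. Now (4) gives (R2).

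*Drift.* We claim that
$$
v^\top\gamma_{\hat\beta}(t_k)=v^\top\gamma(Y_k)+O_\prec(\zeta/\hat y_k). \tag{16}
$$
Fix a small $\varepsilon>0$. If $\hat y_k<n^\varepsilon\zeta$, both terms are $\prec1\le n^\varepsilon\zeta/\hat y_k$.

Otherwise, apply (14) at $t=Y_k$. The denominators that occur satisfy $\mathbb Ef_0\ge y$ and $\mathbb Ef_1\ge s_0$, so their reciprocals are $\prec1/\hat y_k$. Thus
$$
|A_{\hat\beta}(Y_k)+\log S(Y_k)|+|v^\top\{\gamma_{\hat\beta}(Y_k)-\gamma(Y_k)\}|\prec\zeta/\hat y_k.
$$
Lemma 1(d) and the slope bound imply $t_k-Y_k\prec\zeta/\hat y_k$. With (15) and $|v|_\infty\prec1$, this proves (16), since $\varepsilon$ was arbitrary.

Averaging (16) gives $v^\top\nabla J(\hat\beta)=v^\top b+O_\prec(\zeta)$.

### E.3 The Jeffreys prior

Here $J=-(2p)^{-1}\log\det\mathcal I_n$ and $\partial_x\mathcal I_n=\mu[(Z^\top x)ZZ^\top]$. Therefore
$$
\nabla J=-(2p)^{-1}\mu[Z\,Z^\top\mathcal I_n^{-1}Z].
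$$

*Condition (R1).* Since $\|Z\|^2\prec p$, (8) gives $\|\nabla J\|\prec1$. Applied column by column, it also gives $\|\partial_x\mathcal I_n\|_F^2\prec p\|x\|^2$. The fourth-cumulant formula is
$$
\partial_x^2\hat V=\hat{\mathbb E}_t^\beta\{(Z^\top x)^2ZZ^\top\}-(x^\top\hat Vx)\hat V-2\hat Vxx^\top\hat V,
$$
and it implies $\|\partial_x^2\mathcal I_n\|_*\prec p\|x\|^2$. These two bounds control $\nabla^2J$. By Lemma 2(b), each derivative of $\mathcal I_n$ has operator norm dominated by the product of the sup norms of its directions. This controls $\nabla^3J$.

*Condition (R2).* First replace $\mathcal I_n^{-1}$ by $(\mathcal I_n^{(i)})^{-1}$. Their difference $B$ has $\|B\|_*\prec r^2$. By (8),
$$
\|\mu[Z\,Z^\top BZ]\|^2\prec\max|Z^\top BZ|\cdot\operatorname{tr}(|B|\mathcal I_n)\prec pr^4.
$$
After division by $p$, the change in the gradient is $\prec\sqrt p/n$.

Next delete subject $i$ from $\mu$ and $Z$, keeping the inverse matrix fixed. At time $t$, the weights change by $O(w_i)$ in total variation and $\hat e$ moves by $O_\prec(w_i\sqrt p)$. The cubic moment therefore changes by $O_\prec(w_ip^{3/2})$. Integrating, including the event of subject $i$, and dividing by $p$ again gives $O_\prec(\sqrt p/n)$.

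*Drift.* The prior is regular, so (9) applies. It gives $\|\nabla J(\hat\beta)\|\prec n\rho/p=p/n+p^{-1/2}$. ∎

## Appendix F. Proofs of Theorem 2 and Corollary 1

We may assume $\sqrt n\rho\le1$. Condition on the data, and regard $\Pi$ as the law of $\theta=\beta-\hat\beta$. The convex set $\mathcal C=\{|\theta|_\infty\le1\}$ lies in the interior of its support. Define
$$
\chi(\theta)=\min\{1,(2-2|\theta|_\infty)_+\},\qquad
\nu=N\{0,(nG)^{-1}\},\qquad d\tilde\nu\propto\chi^2\,d\nu.
$$
For every $k$, $\mathbb E_\nu|\theta|_\infty^k\prec r^k$. In particular, $\nu(|\theta|_\infty>1/4)$ is smaller than every power of $n^{-1}$. The law $\tilde\nu$ is symmetric and supported on $\mathcal C$, and its potential is $cn$-strongly convex.

**Step 1: a coupling.** Let $\Psi(\theta)=\mu[Z(Z^\top\theta)^2]$, with $\mu$ evaluated at $\hat\beta$. On $\mathcal C$, Lemma 2(b) and (R1) give
$$
\|\nabla F(\hat\beta+\theta)-G\theta-\tfrac12\Psi(\theta)\|\prec|\theta|_\infty^3+r^2|\theta|_\infty.
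$$
By (9), $\|\mathbb E_\nu\Psi\|\prec\rho$. The Gaussian fourth-moment formula gives
$$
\mathbb E_\nu\|\Psi-\mathbb E_\nu\Psi\|^2=\frac2{n^2}(\mu\otimes\mu)\big[(Z^\top\tilde Z)(Z^\top G^{-1}\tilde Z)^2\big].
$$
Pairs belonging to the same subject have total mass $\prec1/n$. They contribute $O_\prec(r^6)$.

For different subjects, Lemmas 1(c) and 2(a) give $Z^\top\tilde Z\prec\sqrt p\,\{\hat y(t)^{-1/2}+\hat y(\tilde t)^{-1/2}\}$. Integrating $(Z^\top G^{-1}\tilde Z)^2$ over $\tilde Z$ gives $Z^\top G^{-1}Z\prec p$. By symmetry and (4), these pairs contribute $O_\prec(p^{3/2}/n^2)$.

We have
$$
\nabla\log(d\tilde\nu/d\Pi)=n\{\nabla F(\hat\beta+\theta)-G\theta\}+2\nabla\chi/\chi.
$$
The last term has second moment $4\mathbb E_\nu\|\nabla\chi\|^2/\mathbb E_\nu\chi^2$, which is negligible. Applying (5) to $\Pi$, whose potential is $nm$-strongly convex, gives
$$
W_2(\tilde\nu,\Pi)\prec\bar\rho:=r^3+p^{3/4}/n.
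$$
The arithmetic–geometric mean inequality gives $r\bar\rho\le2\rho$. Under an optimal coupling of $\theta\sim\Pi$ and $\theta'\sim\tilde\nu$, Markov's inequality then yields
$$
\Pi(\chi<1)\prec p\bar\rho^2\le4n\rho^2. \tag{17}
$$

**Step 2: linearity of one component of the score.** Put $v=\mathcal I^{-1}a$ and
$$
\mathcal R(\theta)=v^\top\nabla F(\hat\beta+\theta)-a^\top\theta.
$$
We have $|v|_\infty\prec1$ and $\|G-\mathcal I\|\prec r$. Lemma 2(b) and (R1) therefore give $\|\nabla\mathcal R(\theta)\|\prec r+\|\theta\|$ on $\mathcal C$. By (5), $\operatorname{Var}_{\tilde\nu}\mathcal R\prec r^2/n\le\rho^2$.

To find the mean, expand $v^\top U$ to third order and $v^\top\nabla J$ to first order. The constant terms cancel, and the odd terms vanish by symmetry. Thus
$$
\mathbb E_{\tilde\nu}\mathcal R=\tfrac12v^\top\mathbb E_{\tilde\nu}\Psi+O_\prec(r^4)\prec\rho.
$$
When $\chi(\theta)>0$, the segment from $\theta$ to $\theta'$ lies in $\mathcal C$. The gradient bound and the coupling give
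$$
\mathbb E_\Pi(\chi|\mathcal R|)\prec\rho+(r+\bar\rho)\bar\rho\prec\rho. \tag{18}
$$

**Step 3: Stein's equation.** Let $\Theta=\sqrt n\,a^\top\theta$. For a Borel set $A$, the equation
$$
\sigma_a^2h'(x)-xh(x)=1_A(x)-N(0,\sigma_a^2)(A)
$$
has a locally Lipschitz solution with $\sup|h|\le\sqrt{\pi/2}/\sigma_a$.

The derivative of $\chi h(\Theta)e^{-nF}$ in the direction $v$ integrates to zero. Since $v^\top a=\sigma_a^2$, this says
$$
\mathbb E_\Pi\big[\chi\{\sigma_a^2h'(\Theta)-\Theta h(\Theta)\}\big]
=\sqrt n\,\mathbb E_\Pi\{\chi h(\Theta)\mathcal R\}-n^{-1/2}\mathbb E_\Pi\{h(\Theta)v^\top\nabla\chi\}.
$$
Here $|v^\top\nabla\chi|\le2|v|_\infty\prec1$. By (18), the right side is $\prec\sqrt n\rho$, uniformly in $A$. Removing $\chi$ by (17) proves Theorem 2. ∎

**Proof of Corollary 1.** When $p\le n^{3/4-c}$, the quantity $\sqrt n\rho$ decays as a power of $n$. By Theorem 2, the endpoints of the interval are $a^\top\hat\beta\pm\{z\sigma_a+o_P(1)\}/\sqrt n$, with $z=\Phi^{-1}(1-\alpha/2)$. Theorem 1 and Lyapunov's theorem give
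$$
\sqrt n\,a^\top(\hat\beta-\beta_0)/\sigma_a-\lambda_n\Rightarrow N(0,1).
$$
This proves the formulas for length and coverage. The three special cases follow from Proposition 2, the eigenvalue bounds on $\mathcal I$, and $c\|\beta_0\|\le\|b\|\le C$. ∎
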